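# Sturm's Gromov-Wasserstein Distance between Gaussian Distributions: a Spectral Formula and its Collapse at Condition Number Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Sturm's distance $D_2$ compares two distributions by embedding them isometrically in a common metric space. Restricting to Euclidean ambient spaces gives the Embedded Wasserstein distance $EW_2$, which between Gaussians is the $\ell^2$ distance between the sorted standard deviations. This paper studies the unrestricted problem. When all covariance eigenvalues lie in $[1/\kappa,1]$ with $\kappa<2$, we prove that $D_2$ is equivalent, with dimension-free constants, to the *weak* $\ell^2$ distance between the standard deviations. At $\kappa=2$, $D_2$ no longer detects even the dimension: for every $k$, Gaussians on $\mathbb R^n$ and $\mathbb R^{n+k}$ with eigenvalues in $[1/2,1]$ can be arbitrarily close. The reason is that a high-dimensional Gaussian nearly splits off Gaussian factors that are absent from its covariance, and whose inverse variances are sums of its own. This yields an exact criterion for a change of one variance to be asymptotically invisible, as well as exact limits of $D_2$ for stationary Gaussian sequences.

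## 1 Introduction

There are two classic ways of using optimal transport between distributions on different spaces. Mémoli (2011) minimizes the average distortion of a coupling. Sturm (2006) minimizes the Wasserstein distance over all isometric embeddings of the two spaces into a third one. Sturm's distance $D_2$ is the one under which he proved the stability of lower Ricci bounds. It is hard to evaluate, because the ambient space is one of the unknowns.

Gaussian distributions are the natural test case, and for Mémoli's problem they have been studied in depth. Delon et al. (2022) solved the centered problem with inner-product costs, and Dandapanthula et al. (2025) treated uncentered measures. With squared Euclidean costs, the affine coupling is optimal only for proportional spectra (arXiv:2612.32627). On the side of Sturm's problem, Salmona et al. (2023) introduced $EW_2$, computed it between Gaussians, and showed that it is $D_2$ restricted to Euclidean ambient spaces. They left open whether this restriction matters.

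The closest results for arbitrary ambient spaces concern the box distance, a relative of $D_2$. Funano (2008) estimated it between high-dimensional spheres, following a question of Gromov (1999). Kazukawa and Shioya (2020) showed that box convergence of ellipsoids to a fixed Gaussian space amounts to $\ell^2$ convergence of the normalized semiaxes. One might expect from this that the covariance spectrum controls $D_2$, at least for well-conditioned Gaussians.

**Contributions of the paper.** We show that this is true exactly up to condition number two. In Section 3 we determine $D_2$ below this threshold, up to dimension-free constants (Theorem 1). In Section 4 we construct hidden Gaussian factors (Proposition 3) and characterize the changes of variance that they conceal (Theorem 5). It follows that at the threshold $D_2$ can tend to zero while $EW_2$ tends to infinity, and that no Gaussian mixture coupling detects this (Corollary 6). We then apply these results to stationary sequences (Corollary 7). Complete proofs are given in the appendix.

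## Notation

- $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. The operator and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. For a random variable, $\|\cdot\|_{L^p}$ is the $L^p$ norm.
- For a symmetric matrix $A$, $A_+$ is its positive part and $\lambda_1(A)\ge\lambda_2(A)\ge\dots$ are its eigenvalues.
- For a random vector $G$, $\operatorname{Var}(G)=\mathbb E\|G-\mathbb EG\|^2$.
- All distributions live on Euclidean spaces and have finite second moments.
- $\boldsymbol\sigma(\mu)$ is the non-increasing sequence of square roots of the covariance eigenvalues of $\mu$, completed by zeros. The *precisions* of a non-degenerate Gaussian are the inverses of its covariance eigenvalues.
- $\gamma_\sigma=\mathrm N(0,\sigma^2)$, with $\gamma_0=\delta_0$.
- $\mathcal G_\kappa$ is the set of Gaussians, of any dimension, whose covariance eigenvalues all lie in $[1/\kappa,1]$.
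- $\|w\|_{2,\infty}=\sup_{r>0}r\,\#\{i:|w_i|\ge r\}^{1/2}$ is the weak $\ell^2$ quasi-norm. It equals $\max_k\sqrt k\,w_k^*$, where $w^*$ is the non-increasing rearrangement of $|w|$.

## 2 Background: Sturm's distance and the Embedded Wasserstein distance

For $\mu$ on $\mathbb R^d$ and $\nu$ on $\mathbb R^{d'}$, Sturm's distance is
$$D_2(\mu,\nu)=\inf_{\mathcal Z,\psi,\phi}W_2(\psi_\#\mu,\phi_\#\nu),$$
where $\psi$ and $\phi$ are isometric embeddings into a complete separable metric space $\mathcal Z$. It satisfies the triangle inequality (Sturm, 2006). It is invariant under isometries, so Gaussians will be taken centered.

Taking $\mathcal Z$ Euclidean gives $EW_2\ge D_2$. Between non-degenerate Gaussians, Salmona et al. (2023) proved that
$$EW_2(\mu,\nu)=\|\boldsymbol\sigma(\mu)-\boldsymbol\sigma(\nu)\|.\tag{1}$$

We use a standard reformulation. A random triple $(X,Y,f)$ with $X\sim\mu$, $Y\sim\nu$ and $f\ge0$ is *admissible* if any two points $(x,y,f)$ and $(x',y',f')$ in the support of its law satisfy
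$$\big|\,\|x-x'\|-\|y-y'\|\,\big|\le f+f'.\tag{2}$$
Then $D_2(\mu,\nu)$ is the infimum of $\|f\|_{L^2}$ over admissible triples, and
$$D_2^2(\mu_1\otimes\mu_2,\nu_1\otimes\nu_2)\le D_2^2(\mu_1,\nu_1)+D_2^2(\mu_2,\nu_2),\tag{3}$$
see Lemma A1. By (2) and Markov's inequality, the box distance is at most $2D_2^{2/3}$. So whenever $D_2$ tends to zero below, the box distance does too.

## 3 Sturm's distance below condition number two

**Theorem 1.** *Let $1\le\kappa<2$ and let $\mu,\nu\in\mathcal G_\kappa$, possibly of different dimensions. With $a=\boldsymbol\sigma(\mu)$ and $b=\boldsymbol\sigma(\nu)$,*
$$\frac{(2-\kappa)^{3/2}}{100}\,\|a-b\|_{2,\infty}\;\le\;D_2(\mu,\nu)\;\le\;11\,\|a-b\|_{2,\infty}.$$

For instance, the distance between the standard Gaussians on $\mathbb R^n$ and $\mathbb R^{n+k}$ is of order $\sqrt k$, uniformly in $n$. Comparing with (1), for fixed $1<\kappa<2$ the largest ratio $EW_2/D_2$ on $\mathcal G_\kappa$ in dimension at most $d$ is of order $\sqrt{\log d}$.

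The upper bound comes from the linear coupling. The lower bound has to hold for every coupling and every ambient space. It follows from the next result, which needs no assumption on the condition number.

**Proposition 2.** *Let $\mu$ be Gaussian and $\nu$ arbitrary, with $a=\boldsymbol\sigma(\mu)$ and $b=\boldsymbol\sigma(\nu)$.*

*(i) For every $k$, $\;b_k\le\max(a_k,a_1/\sqrt2)+D_2(\mu,\nu)$.*

*(ii) Suppose $a_1,b_1\le1$. Let $0<t\le1/11$ and $\theta=(1+t)/2$. For every $r>0$,*
$$\#\{i:\ b_i^2\ge\max(a_i^2,\theta)+r\}\le\frac{16\,D_2^2(\mu,\nu)}{t\,r^2}.$$

*Sketch of proof.* The Gaussian Poincaré constant is halved on functions orthogonal to the affine ones. Together with Lipschitz extension, this gives (i). For (ii) we prove a matrix version of this inequality for maps that are contractions only up to an additive error (Lemma A6). The error must enter linearly in the variances, and this requires a dimension-free stability estimate (Lemma A5). See Sections B.1 and B.2. ∎

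## 4 Sturm's distance at and beyond condition number two

### 4.1 Hidden Gaussian factors

The term $a_1/\sqrt2$ in Proposition 2 reflects an actual geometric feature.

**Proposition 3.** *Let $s,t>0$. For every $N\ge2$ there is a distribution $\eta_N$ on $\mathbb R^{2N}$ such that*
$$D_2\Big(\mathrm N(0,\tfrac1s)^{\otimes N}\otimes\mathrm N(0,\tfrac1t)^{\otimes N},\ \eta_N\otimes\mathrm N(0,\tfrac1{s+t})\Big)\le\frac{C(s,t)}{\sqrt{\log N}}.$$

*Sketch of proof.* The new coordinate is the quadratic form $g(x,y)=\sum_ic_ix_iy_i$, with $c_i$ proportional to $(i\log N)^{-1/2}$. The $\ell^2$ norm of $c$ is chosen so that $\|\nabla g\|\approx1$. Its weak $\ell^2$ norm tends to zero, and this makes the level sets of $g$ almost isometric to each other at all scales. Finally, $g$ is almost Gaussian on each of its gradient lines. See Section B.3. ∎

Eigenfunctions that attain the Bakry-Émery bound split off exact Gaussian factors (Cheng and Zhou, 2017). It is also classical that an element of a Wiener chaos with almost constant gradient norm is almost Gaussian in law (Nualart and Ortiz-Latorre, 2008). Proposition 3 obtains a metric splitting from such an element, at a higher eigenvalue. Logarithmic losses for almost isometries of Euclidean balls were found by Matoušková (2002) and Kalton (2003).

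### 4.2 Invisible changes of variance

**Definition 4.** Let $\Lambda\subset(0,\infty)$ be compact and non-empty. A sequence of non-degenerate Gaussians $(\rho_n)$ *fills* $\Lambda$ if all their precisions lie in $\Lambda$ and, for every open interval meeting $\Lambda$, the number of precisions of $\rho_n$ in that interval (with multiplicity) tends to infinity. We write $\langle\Lambda\rangle$ for the additive semigroup generated by $\Lambda$, and
$$T_\Lambda=\{\omega^{-1/2}:\ \omega\in\langle\Lambda\rangle\}.$$

The set $\langle\Lambda\rangle$ is a locally finite union of compact sets, so $T_\Lambda$ is closed in $(0,\infty)$.

**Theorem 5.** *Let $(\rho_n)$ fill $\Lambda$, and let $\sigma>\sigma'\ge0$. Then*
$$D_2(\rho_n\otimes\gamma_\sigma,\ \rho_n\otimes\gamma_{\sigma'})\longrightarrow0\quad\Longleftrightarrow\quad(\sigma',\sigma)\subset T_\Lambda.$$
*If the inclusion fails, these distances are bounded away from zero. In all cases, if $\ell_1,\ell_2,\dots$ are the lengths of the components of $(\sigma',\sigma)\setminus T_\Lambda$, then*
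$$\limsup_nD_2^2(\rho_n\otimes\gamma_\sigma,\ \rho_n\otimes\gamma_{\sigma'})\le\sum_j\ell_j^2.\tag{4}$$

*Sketch of proof.* Iterating Proposition 3, we split off from $\rho_n$ factors whose standard deviations form a fine grid of $T_\Lambda\cap(\sigma',\sigma)$. As in Hilbert's hotel, we then move each factor to the next grid point. Conversely, a gap in $T_\Lambda$ gives a gap in the spectrum of the Ornstein-Uhlenbeck operator, and we show that a small perturbation in $D_2$ cannot increase the number of eigenvalues below it. See Section B.4. ∎

By (1), the same statement for $EW_2$ holds with $\Lambda$ in place of $\langle\Lambda\rangle$. In particular $EW_2$ never tends to zero when $\sigma'=0$. For $\Lambda=[1,2]$, however, $\langle\Lambda\rangle=[1,\infty)$, and a whole coordinate can disappear.

**Corollary 6.** *For every $k\ge1$ and $\varepsilon>0$ there are $n$ and $\mu,\nu\in\mathcal G_2$, on $\mathbb R^{n+k}$ and $\mathbb R^n$ respectively, such that*
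$$D_2(\mu,\nu)\le\varepsilon\qquad\text{and}\qquad EW_2(\mu,\nu)\ge\|\boldsymbol\sigma(\mu)-\boldsymbol\sigma(\nu)\|_{2,\infty}\ge\sqrt{k/2}.$$
*Moreover, $\|f\|_{L^2}\ge\sqrt{k/2}$ for every admissible triple in which the law of $(X,Y)$ is a finite Gaussian mixture.*

Thus the range $\kappa<2$ in Theorem 1 is optimal. The proof is in Section B.5.

### 4.3 Application to stationary sequences

**Corollary 7.** *Let $\mu_n$ be the law of $n$ consecutive terms of a stationary Gaussian sequence with covariances $\frac1{2\pi}\int_{-\pi}^{\pi}e^{ijx}\varphi(x)\,dx$. Suppose that $\varphi$ is continuous, with minimum $m_->0$ and maximum $m_+$. Then $EW_2(\mu_n,\mu_{n+1})\to\sqrt{m_-}$, whereas*
$$D_2(\mu_n,\mu_{n+1})\to0\quad\Longleftrightarrow\quad m_+\ge2m_-.$$
*Whenever $m_+\ge\frac32m_-$,*
$$\lim_nD_2(\mu_n,\mu_{n+1})=\Big(\sqrt{m_-}-\sqrt{m_+/2}\Big)_+.$$

For an autoregressive sequence of order one with coefficient $\alpha$, one more observation is therefore asymptotically invisible exactly when $|\alpha|\ge3-2\sqrt2$. The proof is in Section B.6.

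## 5 Conclusion and perspectives

Below condition number two, the covariance spectrum determines Sturm's distance between Gaussians up to constants, and the linear coupling is optimal up to constants. From condition number two on, both statements fail. The loss of a coordinate is then governed by the semigroup generated by the precisions.

**Perspectives for future work.** Our proof of Corollary 6 iterates a logarithmic estimate and gives no useful bound on $n$. We do not know whether $EW_2/D_2$ is at most polylogarithmic in the dimension on $\mathcal G_\kappa$ for $\kappa\ge2$. We do not claim that the exponent $3/2$ in Theorem 1 is optimal. The limit in Corollary 7 also remains open when $m_+<\frac32m_-$. For independent standard variables, Section B.6 places all limit points between $0.29$ and $0.35$.

## Organization of the supplementary

Appendix A contains six lemmas. The first three are standard or elementary, and the last three establish the Poincaré inequality behind Theorem 1. Appendix B proves the results of Sections 3 and 4.

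## A Technical lemmas

### A.1 Admissible triples

**Lemma A1.** *$D_2(\mu,\nu)$ is the infimum of $\|f\|_{L^2}$ over admissible triples, and (3) holds.*

*Proof.* Given embeddings and a coupling, $f=d_{\mathcal Z}(\psi(X),\phi(Y))$ satisfies (2). Conversely, given an admissible triple and $\varepsilon>0$, set
$$d(x,y)=\varepsilon+\inf\big(\|x-x'\|+f'+\|y'-y\|\big),$$
where $(x',y',f')$ ranges over the support. By (2), this extends the two Euclidean metrics to a complete separable metric on $\mathbb R^d\sqcup\mathbb R^{d'}$, and $d(X,Y)\le f+\varepsilon$. For (3), take independent admissible triples and $f=(f_1^2+f_2^2)^{1/2}$. ∎

### A.2 A maximal inequality

For $v=(v_1,\dots,v_N)$ with entries in a Euclidean space, define the norm
$$K(v)=\max_{k\le N}\Big(\frac1k\sum_{i\le k}\|v_i\|^2\Big)^{1/2}.$$

**Lemma A2.** *We have $\sum_i\|v_i\|^2/\sqrt i\le2K(v)\|v\|$. If $Z_1,\dots,Z_N$ are i.i.d. and $p>1$, then $\mathbb EK(Z)^{2p}\le(\frac p{p-1})^p\,\mathbb E\|Z_1\|^{2p}$.*

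*Proof.* Let $s_i=\sum_{j\le i}\|v_j\|^2\le iK(v)^2$. Omitting zero terms,
$$\sum_i\frac{\|v_i\|^2}{\sqrt i}\le K(v)\sum_i\frac{s_i-s_{i-1}}{\sqrt{s_i}}\le2K(v)\sqrt{s_N}.$$
The second claim is Doob's inequality for the reverse martingale of empirical means. ∎

### A.3 Hermite expansions and the Wasserstein distance

Let $\mu=\bigotimes_i\gamma_{a_i}$ be non-degenerate. The normalized Hermite polynomials $h_\alpha$ form an orthonormal basis of $L^2(\mu)$. They are eigenfunctions of the Ornstein-Uhlenbeck operator, with eigenvalues $\omega_\alpha=\sum_i\alpha_i/a_i^2$. For $\varphi=\sum\varphi_\alpha h_\alpha$,
$$\int\|\nabla\varphi\|^2d\mu=\sum_\alpha\omega_\alpha\varphi_\alpha^2.\tag{5}$$
By hypercontractivity, polynomials of degree at most $m$ satisfy $\|\varphi\|_{L^p}\le(p-1)^{m/2}\|\varphi\|_{L^2}$ for $p\ge2$. For centered $\varphi$ we set $\|\varphi\|_{-1}^2=\sum_{\alpha\ne0}\varphi_\alpha^2/\omega_\alpha$.

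The next comparison is classical (Loeper, 2006; Peyre, 2018).

**Lemma A3.** *If $\varphi$ is centered and $|\varphi|\le r<1$, then*
$$(1+r)^{-1/2}\|\varphi\|_{-1}\le W_2((1+\varphi)\mu,\mu)\le(1-r)^{-1/2}\|\varphi\|_{-1}.$$

*Proof.* Let $\psi=\sum_{\alpha\neq0}\varphi_\alpha h_\alpha/\omega_\alpha$. The path $(1+\tau\varphi)\mu$, $0\le\tau\le1$, solves the continuity equation with velocity $\nabla\psi/(1+\tau\varphi)$. The Benamou-Brenier formula gives the upper bound.

Since $\mu$ is log-concave, densities with respect to $\mu$ stay below $1+r$ along the $W_2$ geodesic from $\mu$ to $(1+\varphi)\mu$. Integrating along it, we get for every polynomial $\chi$
$$\int\chi\varphi\,d\mu\le\sqrt{1+r}\,\|\nabla\chi\|_{L^2(\mu)}\,W_2((1+\varphi)\mu,\mu).$$
The lower bound follows from (5) by duality. ∎

### A.4 A Poincaré inequality for rough contractions

A *rough contraction* is a random triple $(X,G,e)$, with $G\in\mathbb R^k$ square integrable and $e\ge0$ integrable, such that any two points in the support of its law satisfy
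$$\|G-G'\|^2\le\|X-X'\|^2+e+e'.\tag{6}$$
This property is inherited by conditional laws and by orthogonal projections of $G$.

**Lemma A4.** *Let $(X,G,e)$ be a rough contraction with $X=x_0+R\zeta$, where $\zeta$ is a standard Gaussian vector. Put $\Gamma=\mathbb E[G\zeta^T]$. For every orthogonal projection $\Pi$,*
$$\|\Gamma\Pi\|^2\le\mathbb E\operatorname{Var}(G\mid(I-\Pi)\zeta)\le\|R\Pi\|^2+\mathbb Ee.\tag{7}$$
*Consequently $\operatorname{tr}(\Gamma^T\Gamma-R^TR)_+\le\mathbb Ee$, and for every matrix $B$,*
$$\|\Gamma B\|^2\le\|RB\|^2+\|B\|_{\rm op}^2\,\mathbb Ee.\tag{8}$$

*Proof.* The left inequality in (7) is Bessel's. For the right one, average (6) over two copies of the triple that are conditionally independent given $(I-\Pi)\zeta$. Now let $\Pi$ project onto the positive eigenspaces of $Q=\Gamma^T\Gamma-R^TR$. This gives $\operatorname{tr}Q_+\le\mathbb Ee$, and (8) follows from $\operatorname{tr}(B^TQB)\le\|B\|_{\rm op}^2\operatorname{tr}Q_+$. ∎

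The next lemma says that a rough contraction whose linear part has singular values close to one is close to that linear part. The dimension of $X$ does not appear in the bound. Kirszbraun's theorem was used for unions of Euclidean spaces by Makarychev and Makarychev (2016); here it only supplies a test function.

**Lemma A5.** *Let $(X,G,e)$ be a rough contraction with $X\sim\mathrm N(0,I_n)$ and $n\ge k$. Put $M=\mathbb E[GX^T]$. Then*
$$\operatorname{Var}(G-MX)\le6\,(k-\|M\|^2+2\,\mathbb Ee).$$

*Proof.* By the singular value decomposition, there are orthonormal coordinates $X=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$ with $\mathbb E\langle G,y\rangle=\|M\|_*$. Set $\delta=k-\|M\|_*+\mathbb Ee$ and $u(z)=\mathbb E[G\mid z]$. We shall prove that $\operatorname{Var}(G-y)\le6\delta$.

*Variation at fixed $z$.* By (7), $\mathbb E\operatorname{Var}(G\mid z)\le k+\mathbb Ee$. Hence
$$\mathbb E\operatorname{Var}(G-y\mid z)\le2\delta-\mathbb Ee.\tag{9}$$

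*A Lipschitz test function.* Let $(\mathbf v_P)$ be an orthonormal family in a Hilbert space, indexed by the points $P=(x,G,e)$ of the support. By (6), the map $(x,\sqrt e\,\mathbf v_P)\mapsto G$ is $1$-Lipschitz. Extend it by Kirszbraun's theorem and restrict the extension to $\mathbb R^n\times\{0\}$. We obtain a $1$-Lipschitz map $F$ with $\|F(X)-G\|^2\le e$ almost surely. Then $H(z)=\mathbb E[F(y,z)\mid z]$ is $1$-Lipschitz and $\mathbb E\|u-H\|^2\le\mathbb Ee$.

*Variation in $z$.* For $0<s<1$, use independent randomness to write $z=z_s+\sqrt s\,\zeta$, where $z_s\sim\mathrm N(0,(1-s)I)$ and $\zeta\sim\mathrm N(0,I)$ are independent. For square integrable $\varphi(z)$, put
$$\nabla_s\varphi=s^{-1/2}\,\mathbb E[\varphi(z)\zeta^T\mid z_s].$$
Integration by parts gives $\nabla_sH=\mathbb E[\nabla H\mid z_s]$, so $\|\nabla_sH\|_{\rm op}\le1$. If $\varphi_j$ denotes the Hermite component of degree $j$, then $\mathbb E\langle\nabla_s\varphi,\nabla_s\psi\rangle=\sum_{j\ge1}j(1-s)^{j-1}\mathbb E\langle\varphi_j,\psi_j\rangle$. This gives the classical identity
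$$\int_0^1\mathbb E\langle\nabla_s\varphi,\nabla_s\psi\rangle\,ds=\mathbb E\langle\varphi-\mathbb E\varphi,\psi-\mathbb E\psi\rangle.\tag{10}$$

We apply (8) conditionally on $z_s$, with the standard Gaussian vector $(y,\zeta)$ and
$$R=\begin{pmatrix}I_k&0\\0&\sqrt s\,I\end{pmatrix},\qquad\Gamma=\big(\mathbb E[Gy^T\mid z_s],\ \sqrt s\,\nabla_su\big),\qquad B=\begin{pmatrix}I_k\\(\nabla_sH)^T\end{pmatrix}.$$
Here $\|B\|_{\rm op}^2\le2$ and $\|\Gamma B\|^2\ge2\operatorname{tr}(\Gamma B)-k$. Taking expectations,
$$2\|M\|_*+2\sqrt s\,\mathbb E\langle\nabla_su,\nabla_sH\rangle-k\le k+s\,\mathbb E\|\nabla_sH\|^2+2\,\mathbb Ee.$$
Dividing by $\sqrt s$ and using $\sqrt s\le1$,
$$2\,\mathbb E\langle\nabla_su,\nabla_sH\rangle-\mathbb E\|\nabla_sH\|^2\le2\delta/\sqrt s.$$
By (10), the integral of the left side over $(0,1)$ is $\operatorname{Var}(u)-\operatorname{Var}(u-H)$. Therefore $\operatorname{Var}(u)\le4\delta+\mathbb Ee$. Adding (9) gives $\operatorname{Var}(G-y)\le6\delta$.

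*Conclusion.* Since $MX$ is the best linear approximation of $G-\mathbb EG$, we have $\operatorname{Var}(G-MX)\le6\delta$. Each singular value $m$ of $M$ satisfies $1-m\le(1-m^2)+(m^2-1)_+$. By Lemma A4 with $R=I$, the terms $(m^2-1)_+$ sum to at most $\mathbb Ee$. Hence $\delta\le k-\|M\|^2+2\,\mathbb Ee$. ∎

**Lemma A6.** *Let $(X,G,e)$ be a rough contraction with $X\sim\mathrm N(0,A)$, where $A\preceq I$ has eigenvalues $a_1^2\ge a_2^2\ge\dots$, completed by zeros. Let $0<t\le1/11$ and $\theta=(1+t)/2$. Then*
$$\sum_{i\le k}\big(\lambda_i(\operatorname{Cov}G)-\max(a_i^2,\theta)\big)_+\le\frac{2\,\mathbb Ee}{t}.$$

*Proof.* The vector $X$ is the image, under a linear contraction, of a Gaussian vector of dimension at least $k$ with covariance eigenvalues $\max(a_i^2,\theta)$. Replacing $X$ by that vector preserves (6). So we may assume that $\theta I\preceq A\preceq I$ and that the dimension of $X$ is at least $k$.

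Let $M=\mathbb E[GX^T]A^{-1}$ and $W=G-\mathbb EG-MX$. Using independent randomness, write $X=X_0+\sqrt t\,\zeta$, where $X_0\sim\mathrm N(0,A-tI)$ and $\zeta\sim\mathrm N(0,I)$ are independent. The function $\bar G(X_0)=\mathbb E[G\mid X_0]$ has Jacobian $M_0=t^{-1/2}\mathbb E[G\zeta^T\mid X_0]$. Since $\mathbb E[\zeta\mid X]=\sqrt tA^{-1}X$, we have $\mathbb EM_0=M$. Put $q=\mathbb E\|M_0\|^2$ and consider the orthogonal decomposition
$$W=(\bar G-\mathbb EG-MX_0)+\sqrt t\,(M_0-M)\zeta+(G-\bar G-\sqrt t\,M_0\zeta).$$

- The first term has zero mean and zero mean Jacobian, so it only has Hermite components of degree at least two. By (5), its variance is at most $\frac{1-t}2(q-\|M\|^2)$.
- The second term has variance $t(q-\|M\|^2)$.
- For the third, apply Lemma A5 to $(\zeta,G/\sqrt t,e/t)$ conditionally on $X_0$. Its variance is at most $6t(k-q+2\,\mathbb Ee/t)$. In particular, this last bracket is non-negative.

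Since $6t\le\theta$, the sum gives
$$\operatorname{Var}(W)\le\theta\,(k-\|M\|^2+2\,\mathbb Ee/t).\tag{11}$$

Let $E=(\operatorname{Cov}W+\theta MM^T-\theta I)_+$. Applying (11) to the projection of $G$ onto the range of $E$ yields $\operatorname{tr}E\le2\theta\,\mathbb Ee/t$. Since $\theta(MM^T-I)\preceq E$, we also have $\operatorname{tr}(M^TM-I)_+\le\operatorname{tr}E/\theta$. With $C=A-\theta I$,
$$\operatorname{Cov}G=MAM^T+\operatorname{Cov}W\preceq\theta I+MCM^T+E.$$
The non-zero eigenvalues of $MCM^T$ are those of
$$C^{1/2}M^TMC^{1/2}\preceq C+C^{1/2}(M^TM-I)_+C^{1/2}.$$
By Weyl's monotonicity theorem, $P\preceq Q+R$ with $R\succeq0$ implies $\sum_i(\lambda_i(P)-\lambda_i(Q))_+\le\operatorname{tr}R$. We apply this to the last two displays. As $\|C\|_{\rm op}\le1-\theta$,
$$\sum_{i\le k}(\lambda_i(\operatorname{Cov}G)-\lambda_i(A))_+\le\operatorname{tr}E+\frac{1-\theta}\theta\operatorname{tr}E\le\frac{2\,\mathbb Ee}t.\qquad∎$$

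## B Proofs of the theoretical results

### B.1 Proof of Proposition 2

Let $(X,Y,f)$ be admissible, with $X$ written in its principal coordinates.

(i) We may assume $b_k>0$. In the span of $k$ leading eigenvectors of $\operatorname{Cov}Y$, choose a unit vector $u$ such that $\ell(Y)=\langle u,Y-\mathbb EY\rangle$ is uncorrelated with $X_1,\dots,X_{k-1}$. Then $\|\ell(Y)\|_{L^2}\ge b_k$. Define
$$h(x)=\inf\big(\ell(y')+f'+\|x-x'\|\big),$$
where $(x',y',f')$ ranges over the support. By (2), $|h(X)-\ell(Y)|\le f$, and $h$ is $1$-Lipschitz.

Let $\Pi$ be the projection in $L^2$ onto the orthogonal complement of $1,X_1,\dots,X_{k-1}$. All Hermite polynomials in $\Pi h(X)$ have eigenvalue at least $\min(a_k^{-2},2a_1^{-2})$. By (5),
$$b_k\le\|\Pi\ell(Y)\|_{L^2}\le\|\Pi h(X)\|_{L^2}+\|f\|_{L^2}\le\max(a_k,a_1/\sqrt2)+\|f\|_{L^2}.$$

(ii) Let $\lambda=r/2$. By (2),
$$\|y-y'\|^2\le(1+\lambda)\|x-x'\|^2+2(1+1/\lambda)(f^2+f'^2).$$
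So $(X,\,Y/\sqrt{1+\lambda},\,2f^2/\lambda)$ is a rough contraction. Since $b_i\le1$, we have $b_i^2/(1+\lambda)\ge b_i^2-\lambda$. Each index counted in (ii) therefore contributes at least $\lambda$ to the sum in Lemma A6. That sum is at most $4\|f\|_{L^2}^2/(\lambda t)$, so the number of indices is at most $16\|f\|_{L^2}^2/(tr^2)$.

In both cases we conclude by Lemma A1. ∎

### B.2 Proof of Theorem 1

*Lower bound.* Take $t=(2-\kappa)/11$ and $c=(2-\kappa)/5$. Then
$$1/\kappa-\theta\ge(2-\kappa)\big(\tfrac14-\tfrac1{22}\big)\ge c.$$
We claim that $b_i>a_i$ implies $b_i^2-\max(a_i^2,\theta)\ge c(b_i-a_i)$. If $a_i>0$, this holds because $a_i^2>\theta$ and $a_i+b_i\ge1$. If $a_i=0$, it holds because $b_i^2-\theta\ge c\ge cb_i$. Proposition 2(ii), applied in both directions, now gives
$$r^2\,\#\{i:|a_i-b_i|\ge r\}\le\frac{32}{tc^2}D_2^2(\mu,\nu)=\frac{8800}{(2-\kappa)^3}D_2^2(\mu,\nu).$$

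*Upper bound.* Let $d$ be the larger dimension and $w=\|a-b\|_{2,\infty}$. Reorder the indices $i\le d$ so that $|a_i-b_i|\le w/\sqrt i$. Note that $2^{-1/2}\le a_i+b_i\le2$. With coordinatewise products, set $X=aZ$ and $Y=bZ$, where $Z\sim\mathrm N(0,I_d)$.

For $v\ne0$ and $u=(a+b)v$, we have $\|av\|+\|bv\|\ge\|u\|$. By Lemma A2,
$$\big|\|av\|-\|bv\|\big|\le\frac1{\|u\|}\sum_i\frac{|a_i-b_i|}{a_i+b_i}u_i^2\le2\sqrt2\,wK(u)\le4\sqrt2\,wK(v).$$
Since $K$ is a norm, $f=4\sqrt2\,wK(Z)$ satisfies (2). Lemma A2 also gives $\mathbb EK(Z)^4\le12$, so $\|f\|_{L^2}\le4\sqrt2\cdot12^{1/4}w\le11w$. ∎

### B.3 Proof of Proposition 3

By scaling we may assume $s+t=1$. Implicit constants depend only on $s$ and $t$. Let $Z$ have law $\rho=\mathrm N(0,I_N/s)\otimes\mathrm N(0,I_N/t)$. Define $\varepsilon\in(0,1)$ by $\varepsilon^2\sum_{i\le N}1/i=st$, and let $c_i=\varepsilon/\sqrt i$. For $z=(x,y)\in\mathbb R^{2N}$, set
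$$Sz=(cy,cx),\qquad g(z)=\tfrac12\langle Sz,z\rangle,\qquad q(z)=\|Sz\|^2,\qquad p(z)=z-g(z)Sz.$$
The matrix $S$ is symmetric, with $\operatorname{tr}S=0$ and $\|S\|_{\rm op}=\varepsilon$. Direct computation gives
$$\mathbb Eg^2=1,\qquad\mathbb Eq=1,\qquad\operatorname{Var}(q)=2(s^{-2}+t^{-2})\sum_ic_i^4=O(\varepsilon^4).$$
By hypercontractivity, $\|g\|_{L^6}=O(1)$ and $\|q-1\|_{L^4}=O(\varepsilon^2)$. Let $\Phi=(p,g):\mathbb R^{2N}\to\mathbb R^{2N+1}$.

**Step 1: $D_2(\rho,\Phi_\#\rho)=O(\varepsilon)$.** Fix $z\ne z'$ and let primes denote values at $z'$. Put $v=z-z'$, $\Delta=g-g'$ and $w=gSz-g'Sz'$, so that $\Phi-\Phi'=(v-w,\Delta)$. We have
$$w=\tfrac12\Delta\,S(z+z')+\tfrac12(g+g')Sv,\qquad\langle v,S(z+z')\rangle=2\Delta.$$
Hence $\langle v,w\rangle=\Delta^2+\frac12(g+g')\langle Sv,v\rangle$. Expanding also gives $\|w\|^2=\Delta(gq-g'q')+gg'\|Sv\|^2$. Therefore
$$\|\Phi-\Phi'\|^2-\|v\|^2=-(g+g')\langle Sv,v\rangle+gg'\|Sv\|^2+\Delta\big(g(q-1)-g'(q'-1)\big).\tag{12}$$

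Group the coordinates in pairs $(x_i,y_i)$. Lemma A2 gives
$$|\langle Sv,v\rangle|\le2\varepsilon K(v)\|v\|,\qquad\|Sv\|^2\le2\varepsilon^2K(v)\|v\|.$$
Divide (12) by $\|\Phi-\Phi'\|+\|v\|$, which is at least $\max(|\Delta|,\|v\|)$. We get
$$\big|\|\Phi-\Phi'\|-\|v\|\big|\le2\varepsilon\big(|g|+|g'|+|gg'|\big)\big(K(z)+K(z')\big)+|g||q-1|+|g'||q'-1|.$$
With $U=1+|g|+K(z)$, the first term on the right is at most $2\varepsilon UU'(U+U')\le2\varepsilon(U^3+U'^3)$. So $(Z,\Phi(Z),f)$ is admissible for
$$f=2\varepsilon U^3+|g||q-1|.$$
The moment bounds above and Lemma A2 give $\|f\|_{L^2}=O(\varepsilon)$.

**Step 2: $\Phi_\#\rho$ is close to a product.** We disintegrate $\rho$ along the flow $e^{\tau S}$. This flow multiplies $x_i\pm y_i$ by $e^{\pm c_i\tau}$. So almost every $z$ is uniquely of the form $e^{\tau S}z_0$, with $z_0$ in one of the two hyperplanes $\{x_1+y_1=\pm1\}$. The Jacobian of $(\tau,z_0)\mapsto e^{\tau S}z_0$ has constant absolute value, because $\det e^{\tau S}=1$ and the component of $Sz_0$ normal to these hyperplanes has constant length.

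Given $z_0$, the variable $\tau$ therefore has density proportional to $e^{-V(\tau)}$, where $V=\frac12(s\|x\|^2+t\|y\|^2)$ is evaluated at $e^{\tau S}z_0$. Denoting $\tau$-derivatives by dots and using $s+t=1$,
$$\dot V=g,\qquad\ddot V=\dot g=q>0,\qquad\dot p=(1-q)Sz-gS^2z.$$
For almost every $z_0$, $g$ is an increasing diffeomorphism of $\mathbb R$ that grows exponentially at both ends. Thus $e^{-V}$ decays doubly exponentially, which justifies the integrations below.

The inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}(h)\le\mathbb E[\dot h^2/\ddot V]$ for such a density. We apply it to each coordinate of $p$. Since $\|\dot p\|\le(|1-q|+\varepsilon|g|)\sqrt q$, the vector $\bar p=\mathbb E[p\mid z_0]$ satisfies
$$\mathbb E\|p-\bar p\|^2\le\mathbb E(|1-q|+\varepsilon|g|)^2=O(\varepsilon^2).$$

Next, integration by parts gives $\mathbb E[g\,\chi(g)\mid z_0]=\mathbb E[q\,\chi'(g)\mid z_0]$ for smooth $\chi$ with bounded derivative. So $q$, viewed as a function of $g$ on the flow line, is a Stein kernel for the conditional law of $g$. A centered law with Stein kernel $q$ is at $W_2$ distance at most $\|q-1\|_{L^2}$ from $\gamma_1$ (Ledoux et al., 2015, Proposition 3.1).

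Let $\tilde g$ be the image of $g$ under the monotone map from this conditional law to $\gamma_1$. Then $\tilde g\sim\gamma_1$ is independent of $z_0$, hence of $\bar p$, and $\mathbb E(g-\tilde g)^2\le\operatorname{Var}(q)$. If $\eta_N$ is the law of $\bar p$, we obtain
$$W_2(\Phi_\#\rho,\ \eta_N\otimes\gamma_1)=O(\varepsilon).$$
Since $\varepsilon=O((\log N)^{-1/2})$, Step 1 and the triangle inequality finish the proof. ∎

### B.4 Proof of Theorem 5

**Step 1: splitting.** Say that a Gaussian $\xi$ *splits off* if $\inf_\eta D_2(\rho_n,\eta\otimes\xi)\to0$, where $\eta$ ranges over all distributions. We show by induction on $m$ that $\xi$ splits off whenever each of its precisions is a sum of at most $m$ elements of $\Lambda$.

For $m=1$, Definition 4 provides distinct principal axes of $\rho_n$ whose precisions converge to those of $\xi$. We take for $\eta$ the marginal on the remaining axes.

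For $m>1$, write each precision of $\xi$ that needs $m$ terms as $s+t$, where $s$ and $t$ need fewer. Let $\xi_N$ be obtained from $\xi$ by replacing each such factor by $\mathrm N(0,\frac1s)^{\otimes N}\otimes\mathrm N(0,\frac1t)^{\otimes N}$. By Proposition 3 and (3), there are distributions $\eta_N'$ with $D_2(\xi_N,\eta_N'\otimes\xi)\to0$. For each fixed $N$, $\xi_N$ splits off by induction. Hence, by (3),
$$\limsup_n\ \inf_\eta D_2(\rho_n,\eta\otimes\xi)\le D_2(\xi_N,\eta_N'\otimes\xi).$$
Letting $N\to\infty$ completes the induction.

**Step 2: proof of (4).** Let $\sigma'=c_0<c_1<\dots<c_L=\sigma$ with $c_1,\dots,c_{L-1}\in T_\Lambda$, and let $\xi=\bigotimes_{0<j<L}\gamma_{c_j}$. Matching $\gamma_{c_j}$ with $\gamma_{c_{j-1}}$ gives
$$D_2^2(\xi\otimes\gamma_\sigma,\ \xi\otimes\gamma_{\sigma'})\le\sum_{j=1}^L(c_j-c_{j-1})^2.$$
Since $\xi$ splits off, (3) and the triangle inequality show that the left side of (4) is bounded by the same sum.

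To choose the grid, cut $[\sigma',\sigma]$ into finitely many closed intervals of length at most $\delta$. In each one that meets $T_\Lambda\cup\{\sigma',\sigma\}$, keep the smallest and largest point of that set. Two consecutive points are then either at distance at most $\delta$, or the endpoints of a component of $(\sigma',\sigma)\setminus T_\Lambda$. So the sum is at most $\sum_j\ell_j^2+\delta\sigma$. Letting $\delta\to0$ proves (4), and hence the convergence to zero when $(\sigma',\sigma)\subset T_\Lambda$.

**Step 3: the converse.** Suppose $(\sigma',\sigma)\not\subset T_\Lambda$. There are $u<v$ with
$$\sigma^{-2}<u<v<\sigma'^{-2}\le\infty,\qquad[u,v]\cap\langle\Lambda\rangle=\emptyset.$$
Fix $n$, and write $\mu=\rho_n\otimes\gamma_\sigma$ and $\nu=\rho_n\otimes\gamma_{\sigma'}$, omitting the last factor if $\sigma'=0$. All their standard deviations are at most $R=\max(\sigma,(\min\Lambda)^{-1/2})$.

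Let $E_\mu$ be the span of the Hermite polynomials of $\mu$ with eigenvalue in $(0,u]$. Let $E_\nu$ be the span of those of $\nu$ with eigenvalue in $(0,v]$. As $v<\sigma'^{-2}$, the latter only involve the variables of $\rho_n$. Their eigenvalues thus lie in $\langle\Lambda\rangle$ and are below $u$. So $E_\mu$ contains a copy of $E_\nu$. It also contains the last coordinate, and therefore $\dim E_\mu>\dim E_\nu$.

Take any embeddings into a space $\mathcal Z$ and any coupling $(X,Y)$, and let $f$ be the distance between the images of $X$ and $Y$. By the dimension count, there is $h\in E_\mu$ with $\|h\|_{L^2}=1$ such that $k(Y)=\mathbb E[h(X)\mid Y]$ is orthogonal to $E_\nu$. Both functions are centered, and
$$\|h\|_{-1}\ge u^{-1/2},\qquad\|k\|_{-1}\le v^{-1/2}.$$

We now truncate. The degree of $h$ is at most $m=uR^2$, so $\|h\|_{L^4}^2\le3^m$. Let $h_L$ be $h\mathbf 1_{|h|\le L}$ minus its mean, and let $k_L(Y)=\mathbb E[h_L(X)\mid Y]$. Both are centered and bounded by $2L$, and
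$$\|k-k_L\|_{L^2}\le\|h-h_L\|_{L^2}\le3^m/L.$$
Put $\delta=(u^{-1/2}-v^{-1/2})/3$ and $L=3^mR/\delta$. Since $\|\cdot\|_{-1}\le R\|\cdot\|_{L^2}$,
$$\|h_L\|_{-1}\ge u^{-1/2}-\delta,\qquad\|k_L\|_{-1}\le v^{-1/2}+\delta.$$

Let $0<r<1$ and $\beta=r/(2L)$. Reweighting the law of $(X,Y)$ by $1+\beta h_L(X)\le2$ gives a coupling of $(1+\beta h_L)\mu$ and $(1+\beta k_L)\nu$. The triangle inequality for $W_2$ on $\mathcal Z$ then yields
$$W_2((1+\beta h_L)\mu,\mu)\le W_2((1+\beta k_L)\nu,\nu)+(1+\sqrt2)\|f\|_{L^2}.$$
By Lemma A3,
$$(1+\sqrt2)\|f\|_{L^2}\ge\frac r{2L}\left(\frac{u^{-1/2}-\delta}{\sqrt{1+r}}-\frac{v^{-1/2}+\delta}{\sqrt{1-r}}\right).$$
The bracket tends to $\delta$ as $r\to0$. For a small fixed $r$, the right side is thus a positive constant independent of $n$, of $\mathcal Z$ and of the coupling. ∎

### B.5 Proof of Corollary 6

Let $\rho_n$ have $n$ equally spaced covariance eigenvalues in $[1/2,1]$. This sequence fills $\Lambda=[1,2]$, and $T_\Lambda=(0,1]$. Take $\nu=\rho_n$ and $\mu=\rho_n\otimes\gamma_1^{\otimes k}$. By (3) and Theorem 5,
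$$D_2(\mu,\nu)\le k\,D_2(\rho_n\otimes\gamma_1,\rho_n)\longrightarrow0.$$
The entries of index $n+1,\dots,n+k$ of $\boldsymbol\sigma(\mu)-\boldsymbol\sigma(\nu)$ are at least $2^{-1/2}$. With (1), this gives the lower bounds on the weak $\ell^2$ distance and on $EW_2$.

Now suppose that the law $\pi$ of $(X,Y)$ is a finite Gaussian mixture. By identifiability (Yakowitz and Spragins, 1968), each component is itself a coupling of $\mu$ and $\nu$. In a given component, write $X=A^{1/2}Z$ with $Z$ standard. Let $\Pi$ project onto a $k$-dimensional subspace of the kernel of $\mathbb E[YZ^T]$. Then $\Pi Z$ is independent of $(Y,(I-\Pi)Z)$, so replacing $X$ by $X'=X-2A^{1/2}\Pi Z$ preserves this component.

Doing so in every component gives two pairs $(X,Y)$ and $(X',Y)$ of law $\pi$ with $\mathbb E\|X-X'\|^2\ge2k$. Draw $f$ and $f'$ from the conditional laws given these pairs. By (2), $\|X-X'\|\le f+f'$, and so $\sqrt{2k}\le2\|f\|_{L^2}$. ∎

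### B.6 Proof of Corollary 7

The covariance eigenvalues of $\mu_n$ lie in $[m_-,m_+]$. By Szegő's theorem (Grenander and Szegő, 1958), their empirical distribution converges to the image of the uniform measure under $\varphi$, whose support is $[m_-,m_+]$. So $(\mu_n)$ fills $\Lambda=[1/m_+,1/m_-]$, and
$$T_\Lambda=\bigcup_{p\ge1}\Big[\sqrt{m_-/p},\ \sqrt{m_+/p}\Big].$$

Let $a=\boldsymbol\sigma(\mu_n\otimes\gamma_{\sqrt{m_-}})$, $b=\boldsymbol\sigma(\mu_{n+1})$ and $a_0=\sqrt{m_+}$. Cauchy's interlacing theorem gives $a_i\le b_i\le a_{i-1}$ for $1\le i\le n+1$. Therefore
$$\|a-b\|^2\le\sqrt{m_+}\,\max_{1\le i\le n+1}(a_{i-1}-a_i)\longrightarrow0.$$
By (1), it follows that $EW_2(\mu_n,\mu_{n+1})\to\sqrt{m_-}$ and that $D_2(\mu_{n+1},\mu_n\otimes\gamma_{\sqrt{m_-}})\to0$.

Apply (4) with $\sigma=\sqrt{m_-}$ and $\sigma'=0$:
$$\limsup_nD_2^2(\mu_n,\mu_{n+1})\le\sum_{p\ge1}\Big(\sqrt{m_-/p}-\sqrt{m_+/(p+1)}\Big)_+^2.$$
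On the other hand, Proposition 2(i) with $k=n+1$ gives, for every $n$,
$$D_2(\mu_n,\mu_{n+1})\ge\Big(\sqrt{m_-}-\sqrt{m_+/2}\Big)_+.$$
If $m_+\ge\frac32m_-$, all terms with $p\ge2$ vanish and the two bounds agree. In particular the limit is zero when $m_+\ge2m_-$. If $m_+<2m_-$, the lower bound is positive. ∎
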